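\documentclass{llncs}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{natbib}

\def\Rset{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\K}{\mathbf{K}}
\renewcommand{\L}{\mathbf{L}}
\renewcommand{\u}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}

\title{Perceptron Mistake Bounds from a Tangent Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the Perceptron mistake bound of Mohri and
Rostamizadeh for convex Lipschitz losses: the bound is the sum, over
the updates, of the tangent inequality for the loss at zero. The proof
needs less than convexity and Lipschitz continuity, and we show that
the condition it does need is also necessary.
\end{abstract}

\section{Introduction}

The Perceptron algorithm \citep{Rosenblatt58} reads labeled examples
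$(\x_t, y_t) \in \Rset^N \times \{-1, +1\}$, $t = 1, \ldots, T$, one at
a time. Starting from $\w_1 = \mathbf{0}$, it sets
\begin{equation*}
\w_{t+1} =
\begin{cases}
\w_t + y_t \x_t & \text{if } \sgn(\w_t \cdot \x_t) \neq y_t,\\
\w_t & \text{otherwise,}
\end{cases}
\end{equation*}
with any fixed convention for $\sgn(0)$. Throughout, $I$ is the set of
rounds of the first kind, called \emph{updates} or \emph{mistakes}, and
\begin{equation*}
M = |I|, \qquad
R = \sqrt{\sum_{t \in I} \|\x_t\|^2}, \qquad
\w = \w_{T+1} = \sum_{t \in I} y_t \x_t .
\end{equation*}

The main theorem of \citet[Theorem~2]{MR13} bounds $M$ by the total
loss of an arbitrary linear predictor plus a multiple of $R$, for every
nonnegative convex Lipschitz loss that is positive at zero. This note
proves that theorem, with the same constants, in the same steps that
the separable case takes. The argument also identifies exactly the
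losses for which the bound is true.

\section{Separable case}

The classical analysis of \citet{Novikoff62} rests on the slow growth
of the weight vector. This is the only property of the algorithm that
our upper bounds require, so we begin by proving it.

\begin{lemma}
\label{lem:norm}
On every sequence of examples, $\|\w\| \leq R$.
\end{lemma}
\begin{proof}
At an update $y_t \w_t \cdot \x_t \leq 0$, so the squared norm of the
weight vector, initially zero, changes by
$2 y_t \w_t \cdot \x_t + \|\x_t\|^2 \leq \|\x_t\|^2$. \qed
\end{proof}

If $\|\x_t\| \leq r$ and a unit vector $\u$ has margins
$y_t \u \cdot \x_t \geq \rho > 0$, then summing over $I$ gives
$M \rho \leq \u \cdot \w \leq R \leq r \sqrt{M}$. This is Novikoff's
bound $M \leq r^2/\rho^2$.

\section{Non-separable case}

Without separability, $M$ is compared with the losses of $\u$. For the
hinge loss, an $L_2$-norm bound is due to \citet{FS99}, and $L_1$-norm
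bounds appear in \citet{Gentile03}, \citet{CCG04} and \citet{SS05},
with a short direct proof in \citet[Section~5.2]{WKPJ13}. Powers of the
hinge loss are treated by \citet{BOZ17} and
\citet[Chapter~8]{Orabona}. We first prove the $L_1$-norm bound for
general losses, then recall how the $L_2$-norm bound follows from it.

\subsection{$L_1$-norm mistake bounds}

\begin{definition}[\citealp{MR13}]
For $\gamma > 0$, a function $\phi \colon \Rset \to [0, \infty)$ is
\emph{$\gamma$-admissible} if it is convex and $\gamma$-Lipschitz and
$\phi(0) > 0$.
\end{definition}

We write $\L_\phi(\u) = [\phi(y_t \u \cdot \x_t)]_{t \in I}$ for the
losses of $\u$ at the updates.

\begin{theorem}[\citealp{MR13}]
\label{th:l1}
For every $\gamma$-admissible $\phi$ and every $\u$ with
$\|\u\| \leq 1$,
\begin{equation}
\label{eq:first}
M \leq \frac{\|\L_\phi(\u)\|_1}{\phi(0)} + \frac{\gamma R}{\phi(0)} .
\end{equation}
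When all instances have norm at most $r$, we also have
\begin{equation}
\label{eq:second}
M \leq \Bigg( \frac{\gamma r}{\phi(0)}
  + \sqrt{\frac{\|\L_\phi(\u)\|_1}{\phi(0)}} \Bigg)^2 .
\end{equation}
In particular, $M$ is at most the infimum of either right-hand side
over $\gamma$, $\phi$ and $\u$.
\end{theorem}
\begin{proof}
Let $g$ be the right derivative of $\phi$ at zero. Since $\phi$ is
convex and $\gamma$-Lipschitz,\footnote{In detail: the chord slope
$(\phi(z) - \phi(0))/z$ is nondecreasing in $z \neq 0$ and lies in
$[-\gamma, \gamma]$. It therefore has a limit $g \in [-\gamma, \gamma]$
as $z \downarrow 0$, and it is at least $g$ for $z > 0$ and at most $g$
for $z < 0$.}
\begin{equation}
\label{eq:tangent}
|g| \leq \gamma
\qquad \text{and} \qquad
\phi(z) \geq \phi(0) + g z \quad \text{for all } z \in \Rset .
\end{equation}
Summing over the margins $z = y_t \u \cdot \x_t$, $t \in I$, and using
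$|\u \cdot \w| \leq \|\w\| \leq R$ gives \eqref{eq:first}:
\begin{equation*}
\|\L_\phi(\u)\|_1
\;\geq\; M \phi(0) + g \, \u \cdot \w
\;\geq\; M \phi(0) - \gamma R .
\end{equation*}
For \eqref{eq:second}, put $c = \gamma r/\phi(0)$. Either
$\sqrt{M} \leq c$, or
$(\sqrt{M} - c)^2 \leq M - c \sqrt{M} \leq \|\L_\phi(\u)\|_1/\phi(0)$
by \eqref{eq:first} and $R \leq r \sqrt{M}$. \qed
\end{proof}

Convexity and Lipschitz continuity served only to produce
\eqref{eq:tangent}, so we have in fact proved more.

\begin{corollary}
\label{cor:general}
The bounds \eqref{eq:first} and \eqref{eq:second} hold for every
$\phi \colon \Rset \to [0, \infty)$ with $\phi(0) > 0$ that satisfies
\eqref{eq:tangent} for some $g$. In particular, if $\phi$ is convex,
Lipschitz or not, one may take for $\gamma$ the absolute value of any
subgradient at zero.
\end{corollary}

For example, the exponential loss $e^{-z/\rho}$, $\rho > 0$, is covered
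with $\gamma = 1/\rho$. The loss $(1 - z/\rho)_+^q$, $q \geq 1$, has
slope $-q/\rho$ at zero, whence
\begin{equation}
\label{eq:power}
M \leq \sum_{t \in I} \Big( 1 - \frac{y_t \u \cdot \x_t}{\rho} \Big)_+^q
  + \frac{q R}{\rho} .
\end{equation}
Bounds for all $q \geq 1$ with such a factor $q$ are already in
\citet{Orabona}. For $q = 2$, \citet[Corollary~2]{MR13} state
\eqref{eq:power} with last term $2rR/\rho^2$. That version follows from
\eqref{eq:power} when $\rho \leq r$. It can fail for larger $\rho$: for
a single mistake in dimension one with $y_1 x_1 = u = r = 1$ and
$\rho = 2$, its right-hand side is $3/4$.

\subsection{$L_2$-norm mistake bounds}

\citet[Theorem~3]{MR13} refine the bound of \citet{FS99} by embedding
the data in $\Rset^{N+T}$ and optimizing the embedding. One can instead
compare the norms of the loss vector, as in \citet[Theorem~1]{BOZ17}.
We include this known deduction for completeness.

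\begin{theorem}[\citealp{MR13}]
\label{th:l2}
Let $\rho > 0$ and $\|\u\| \leq 1$, and put $\ell = \|\L_\phi(\u)\|_2$
for $\phi(z) = (1 - z/\rho)_+$. Then
\begin{equation*}
M \leq \bigg( \frac{\ell}{2}
  + \sqrt{\frac{\ell^2}{4} + \frac{R}{\rho}} \bigg)^2 ,
\end{equation*}
and $M \leq (r/\rho + \ell)^2$ when all instances have norm at most $r$.
\end{theorem}
\begin{proof}
By \eqref{eq:first} and the Cauchy--Schwarz inequality,
$M \leq \ell \sqrt{M} + R/\rho$. Completing the square gives the first
bound. For the second, which is trivial if $M = 0$, use
$R \leq r \sqrt{M}$ and divide by $\sqrt{M}$. \qed
\end{proof}

\subsection{Discussion}

The only earlier proof of Theorem~\ref{th:l1} in full generality that
we know is the original one, which shares Lemma~\ref{lem:norm} and the
estimate $|\u \cdot \w| \leq \|\w\|$ with ours. It forms the mean of
the updates, applies Jensen's inequality, makes a Lipschitz estimate
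between zero and the mean margin, and multiplies back by $M$. We
replace these four steps by summing one inequality that does not
involve the data. The original is already short, so the saving is a
few lines. But these are the lines that require control of the slope
of $\phi$ away from zero, and that make the radius $r$ enter the bound
for the squared hinge loss.

The tangent inequality itself is standard, and it underlies a usual
proof of Jensen's inequality. The direct proofs for the hinge loss use
its special case $(1 - z/\rho)_+ \geq 1 - z/\rho$. In batch learning,
\citet[proof of Theorem~4]{BLSS12} use the closely related fact that a
convex surrogate dominates a rescaled hinge loss. One could reach
Theorem~\ref{th:l1} that way too, by proving the hinge bound first,
rescaling, and treating $g < 0$, $g = 0$ and $g > 0$ in turn. Summing
the tangent directly needs neither the intermediate theorem nor the
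cases.

Our proof of \eqref{eq:first} combines two facts, Lemma~\ref{lem:norm}
and \eqref{eq:tangent}, and the bound in turn implies each of them. For
the lemma, take the hinge loss with $\rho > \max_t \|\x_t\|$. Then
\eqref{eq:first} reads $M \leq M - \u \cdot \w/\rho + R/\rho$ for all
$\|\u\| \leq 1$, that is, $\|\w\| \leq R$. For \eqref{eq:tangent}, we
have the following converse to Corollary~\ref{cor:general}, which we
have not seen elsewhere.

\begin{proposition}
Let $\gamma \geq 0$ and let $\phi \colon \Rset \to [0, \infty)$ be any
function with $\phi(0) > 0$. If \eqref{eq:first} holds with $N = 1$ and
$u = 1$ on every sequence of examples, then \eqref{eq:tangent} holds
for some $g$.
\end{proposition}
\begin{proof}
Whenever $w_t z \leq 0$, we can force an update with $y_t x_t = z$:
choose a label $y_t \neq \sgn(0)$ and set $x_t = y_t z$. Put
$\psi = \phi - \phi(0)$. For a run of $T$ forced updates
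$z_1, \ldots, z_T$, the hypothesis says that
\begin{equation}
\label{eq:forced}
\sum_{t=1}^T \psi(z_t) \geq -\gamma \sqrt{\sum_{t=1}^T z_t^2} .
\end{equation}
The case $T = 1$ gives $\psi(z) \geq -\gamma |z|$ for all $z$.

Now fix $a, b > 0$, and take $z_t = a$ if $w_t \leq 0$ and $z_t = -b$
otherwise. The weight $w_{T+1} = \sum_t z_t$ stays in $[-b, a]$, so the
fraction of rounds with $z_t = a$ tends to $b/(a+b)$. Dividing
\eqref{eq:forced} by $T$ and letting $T \to \infty$ yields
$b \psi(a) + a \psi(-b) \geq 0$. Together, the two estimates give
\begin{equation*}
\max \Big\{ -\gamma, \; \sup_{b > 0} \frac{\psi(-b)}{-b} \Big\}
\leq
\min \Big\{ \gamma, \; \inf_{a > 0} \frac{\psi(a)}{a} \Big\} ,
\end{equation*}
and any $g$ between these two numbers satisfies \eqref{eq:tangent}.
\qed
\end{proof}

\section{Kernel Perceptron algorithm}

With a positive semidefinite kernel $K$, the kernel Perceptron
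\citep{ABR64} is the same algorithm run in the Hilbert space of $K$.
Our proofs of the upper bounds use only the inner product. Thus
Theorems~\ref{th:l1} and~\ref{th:l2} and Corollary~\ref{cor:general}
remain valid for $\u$ in the unit ball of that space, with
$R = \sqrt{\Tr[\K]}$ for $\K = [K(x_s, x_t)]_{s, t \in I}$.

\begin{thebibliography}{12}

\bibitem[Aizerman et~al.(1964)]{ABR64}
M.~A. Aizerman, E.~M. Braverman, and L.~I. Rozonoer.
Theoretical foundations of the potential function method in pattern
recognition learning.
\emph{Automation and Remote Control}, 25:821--837, 1964.

\bibitem[Ben-David et~al.(2012)]{BLSS12}
S.~Ben-David, D.~Loker, N.~Srebro, and K.~Sridharan.
Minimizing the misclassification error rate using a surrogate convex
loss. In \emph{ICML}, 2012. arXiv:1206.6442.

\bibitem[Beygelzimer et~al.(2017)]{BOZ17}
A.~Beygelzimer, F.~Orabona, and C.~Zhang.
Efficient online bandit multiclass learning with $\tilde{O}(\sqrt{T})$
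regret. In \emph{ICML}, 2017. arXiv:1702.07958.

\bibitem[Cesa-Bianchi et~al.(2004)]{CCG04}
N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile.
On the generalization ability of on-line learning algorithms.
\emph{IEEE Transactions on Information Theory}, 50(9):2050--2057, 2004.

\bibitem[Freund and Schapire(1999)]{FS99}
Y.~Freund and R.~E. Schapire.
Large margin classification using the perceptron algorithm.
\emph{Machine Learning}, 37:277--296, 1999.

\bibitem[Gentile(2003)]{Gentile03}
C.~Gentile.
The robustness of the $p$-norm algorithms.
\emph{Machine Learning}, 53:265--299, 2003.

\bibitem[Mohri and Rostamizadeh(2013)]{MR13}
M.~Mohri and A.~Rostamizadeh.
Perceptron mistake bounds. arXiv:1305.0208, 2013.

\bibitem[Novikoff(1962)]{Novikoff62}
A.~B.~J. Novikoff.
On convergence proofs on perceptrons.
In \emph{Symposium on the Mathematical Theory of Automata}, volume~12,
pages 615--622, 1962.

\bibitem[Orabona(2019)]{Orabona}
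F.~Orabona.
\emph{Online Learning: A Modern Introduction Using Convex
Optimization}. arXiv:1912.13213, 2019, revised version.

\bibitem[Rosenblatt(1958)]{Rosenblatt58}
F.~Rosenblatt.
The perceptron: a probabilistic model for information storage and
organization in the brain.
\emph{Psychological Review}, 65(6):386--408, 1958.

\bibitem[Shalev-Shwartz and Singer(2005)]{SS05}
S.~Shalev-Shwartz and Y.~Singer.
A new perspective on an old perceptron algorithm. In \emph{COLT}, 2005.

\bibitem[Wang et~al.(2013)]{WKPJ13}
Y.~Wang, R.~Khardon, D.~Pechyony, and R.~Jones.
Online learning with pairwise loss functions. arXiv:1301.5332, 2013.

\end{thebibliography}

\end{document}
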